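# Convergence of targeted maximum likelihood iterations in infinite-dimensional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted maximum likelihood estimation (TMLE) debiases a machine learning estimate by repeatedly refitting it along the efficient influence function of a target parameter. The estimator is defined as the limit of this iteration, and the existence of the limit is commonly assumed. We determine when smoothness and non-degeneracy guarantee it. For a real-valued parameter, we prove that the iterates converge in norm, however inaccurate the initial estimate. The result holds in any Banach space and requires no compactness, analyticity, or isolation of solutions. For parameters with two or more components, the same statement is false. We construct a smooth bivariate parameter for which the likelihood increases, the empirical mean of the influence function tends to zero, and its covariance stays non-degenerate, yet the estimates circle forever. This happens for open sets of data and of initial estimates, and hence with probability tending to one. We also show that the multivariate one-step TMLE can fail to exist, and we give conditions that restore convergence in every dimension.

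## 1 Introduction

Flexible learners trade bias against variance for the purpose of prediction, so plugging their output into a low-dimensional parameter generally leaves a first-order bias. Targeted maximum likelihood estimation removes this bias by updating the learned function itself (van der Laan and Rubin, 2006; van der Laan and Rose, 2011). One fits a small parametric model through the current estimate whose score is the efficient influence function. The influence function changes with the estimate, so the fit is repeated, and the TMLE is the limit. Iteration is needed for many nonlinear parameters, including measures of treatment effect heterogeneity (Levy et al., 2021).

Several lines of work bear on this iteration. The original proposal shows that the likelihood increases and that a sufficiently regular limit solves the efficient estimating equation. Convergence remains an explicit assumption in recent extensions (Cho et al., 2024, Assumption 3). Li and Gan (2025), the closest work to ours, treat TMLE as an optimization scheme. They compare stopping rules, describe the solution set of the estimating equation, and give convergence guarantees under regularity conditions. Another approach replaces the iteration by a single fit along a *universal least favorable path*, defined by a differential equation (van der Laan and Gruber, 2016). Local guarantees for this path are available for weighted treatment effects (Liu et al., 2026) and for finite-state graphical models (Wei, 2026).

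Two conclusions should be kept apart: that the estimating equation is solved asymptotically, and that the estimates have a limit. The first is a consequence of descent. The second does not follow from it, as is familiar from the EM algorithm (Boyles, 1983). In optimization, the gap is usually closed by a Łojasiewicz inequality, which shows that the steps are summable (Absil et al., 2005; Attouch et al., 2013). That argument needs steps comparable to the gradient of the objective. TMLE moves in only a few directions and typically stops where the full gradient of the loss is large. Moreover, its fixed points form a continuum, and bounded sets of functions need not be compact.

This paper settles whether the estimates have a limit under smoothness and non-degeneracy alone. The answer depends on the dimension of the parameter, a distinction that to our knowledge is new. We establish three results. (i) *Global convergence for real-valued parameters.* The iterates approach a single universal least favorable path and converge along it. Their steps need not be summable. (ii) *Persistent non-convergence for vector-valued parameters.* In dimension two, the estimates can have a whole circle of limit points, and perturbing the data or the initial estimate does not help. Thus any theorem giving a limit in general dimension, or summable steps in dimension one, must assume more than we do. (iii) *Conditions that restore convergence.* In every dimension, failure requires a computable matrix to become singular, and it cannot occur from a sufficiently accurate initial estimate.

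## 2 Statistical estimation problem

***Targeting iteration.*** Let $O_1,\dots,O_n$ be a sample from $P_0$, with empirical measure $P_n$. The learned object $x$ belongs to a Banach space $E$. For instance, $x$ may be a log-density or the logit of a regression function, with the supremum norm. We are given a target parameter $\Psi(x)\in\mathbb R^d$, an empirical loss $L(x)$, and a fluctuation model $\Phi(x,\epsilon)\in E$, where $\epsilon\in\mathbb R^d$ and $\Phi(x,0)=x$. Write $\ell_x(\epsilon)=L(\Phi(x,\epsilon))$. From an initial estimate $x_0$, TMLE computes
$$
\epsilon_k\in\arg\min_\epsilon \ell_{x_k}(\epsilon),\qquad x_{k+1}=\Phi(x_k,\epsilon_k). \tag{1}
$$

***Convergence problem.*** With the sample held fixed, we ask whether $x_k$, and hence the estimate $\Psi(x_k)$, has a limit as $k\to\infty$.

## 3 Methods

### 3.1 Theoretical foundations

Let $V(x)=\partial_\epsilon\Phi(x,0)$, a linear map from $\mathbb R^d$ to $E$, and define
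$$
s(x)=-\nabla\ell_x(0),\quad H(x)=\nabla^2\ell_x(0),\quad \Sigma(x)=d\Psi(x)V(x),\quad J(x)=ds(x)V(x).
$$
For a least favorable fluctuation model, $s(x)=P_nD(x)$, where $D(x)$ is the efficient influence function or the component of it being targeted. The matrix $\Sigma(x)$ is the covariance of $D(x)$ under the fitted model, and $H(x)$ is the observed information for $\epsilon$. The matrix $J(x)$ measures how the estimating equation responds to a fluctuation. A subscript $k$ denotes evaluation at $x_k$.

When $d=1$, the universal least favorable paths are the integral curves of $V$. Indexed by the value of the parameter, they solve
$$
\gamma'(t)=V(\gamma(t))/\Sigma(\gamma(t)). \tag{2}
$$

### 3.2 Assumptions

We assume that there are constants $\delta,c>0$ for which the following hold.

**(A1)** For $x$ within distance $\delta$ of the iterates and $|\epsilon|<\delta$, the maps $\Psi$, $L$ and $\Phi$ have continuous, uniformly bounded Fréchet derivatives of orders one to three. On this set, $\Psi$ is bounded and $L$ is bounded below.

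**(A2)** Each $\ell_{x_k}$ is convex on a convex domain containing $\{|\epsilon|<\delta\}$, and attains its minimum.

**(A3)** $H_k\succeq cI$ and $\Sigma_k\succeq cI$ for all $k$.

Linear, logistic and exponential fluctuations are convex under their usual losses. Assumption (A3) keeps the influence function from degenerating. Section 3.5 verifies these conditions in examples.

### 3.3 Defining and characterizing the limiting path

We begin with the standard consequences of descent. All proofs are in the supplementary materials.

**Lemma 1.** *Under (A1)–(A3), $\sum_k|s_k|^2<\infty$. Whenever $|s_k|$ is below a fixed constant,*
$$
\begin{aligned}
\epsilon_k&=H_k^{-1}s_k+O(|s_k|^2), & x_{k+1}&=x_k+V_k\epsilon_k+O(|s_k|^2),\\
s_{k+1}&=s_k+J_k\epsilon_k+O(|s_k|^2), & \Psi_{k+1}&=\Psi_k+\Sigma_k\epsilon_k+O(|s_k|^2).
\end{aligned} \tag{3}
$$

Square-summable steps do not imply convergence. When $d=1$, however, each step follows a solution of (2) up to a quadratic error. The motion across paths is therefore summable, even when the motion along them is not.

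**Lemma 2.** *Under (A1)–(A3) with $d=1$, there is a continuously differentiable curve $\gamma:\mathbb R\to E$ that satisfies (2) whenever $\gamma(t)$ is within a fixed positive distance of the iterates, and such that for all large $k$,*
$$
\|x_k-\gamma(\Psi_k)\|\le C\sum_{j\ge k}s_j^2 .
$$

It remains to exclude endless travel back and forth along $\gamma$. Such travel would force $s$ to vanish on an arc. The derivative $J$ would then vanish there too, and by (3) the steps could no longer change sign. This gives our first main result.

**Theorem 1.** *Under (A1)–(A3) with $d=1$, the iterates converge in norm to a point $x_\infty$ with $s(x_\infty)=0$.*

### 3.4 On multi-dimensional parameters

In general dimension, a further condition suffices. It does not require the update to be a contraction.

**Theorem 2.** *Under (A1)–(A3), for any $d$, either the iterates converge in norm to a solution of $s(x)=0$, or the smallest singular value of $J_k$ tends to zero.*

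### 3.5 Examples

#### 3.5.1 Variance of the conditional treatment effect

Let $O=(W,A,Y)$ with binary $A$ and $Y$. Let $x(a,w)$ be the bounded logit of an outcome regression $\mu(a,w)$, and put $\tau(w)=\mu(1,w)-\mu(0,w)$. The target is $\Psi(x)=P_n(\tau-P_n\tau)^2$. Given an estimated propensity score $g(a\mid w)\ge g_{\min}>0$, TMLE uses the logistic loss and
$$
\Phi(x,\epsilon)=x+\epsilon V(x),\qquad V(x)(a,w)=2\{\tau(w)-P_n\tau\}\frac{2a-1}{g(a\mid w)} .
$$
The logistic function has bounded derivatives, so (A1) holds on the whole space. Direct calculation gives
$$
H=P_n\{V^2\mu(1-\mu)\},\qquad
\Sigma=4P_n\Big[(\tau-P_n\tau)^2\sum_{a}\frac{\mu(a,W)\{1-\mu(a,W)\}}{g(a\mid W)}\Big]\ge g_{\min}H .
$$
Hence, if each logistic fit exists and $\inf_kH_k>0$, the fitted regression functions converge uniformly. The initial learner need not be accurate, and boundedness of the iterates is a conclusion.

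#### 3.5.2 Functionals of a density

Let $E$ be the bounded measurable functions, let $\nu$ be a probability measure, and let $dP_x\propto e^x d\nu$. The influence function satisfies $P_xD(x)=0$ and $d\Psi(x)v=P_x\{D(x)v\}$. Take
$$
L(x)=-P_nx+\log\int e^xd\nu,\qquad \Phi(x,\epsilon)=x+\epsilon^\top D(x),
$$
so that $H=\Sigma$. For the integrated squared density and for the entropy, (A1) holds whenever the fitted log-densities stay uniformly bounded. Theorem 1 then applies if the variance of $D$ stays away from zero.

On a finite sample space in which every point is observed, descent itself bounds the log-densities. In that case, TMLE converges from every initial estimate for every smooth real-valued parameter without critical points.

For an accurate initial estimate, the assumptions need only be checked at the start. The following Newton-type result extends to the whole iteration the known accuracy of its first step (van der Laan, 2017).

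**Proposition 1.** *In this setting, with any $d$, suppose that $\Psi$, $D$ and their first three derivatives are continuous and bounded by $M$ on the unit ball around $x_0$, and that $\Sigma_0\succeq cI$. Put $\eta=|s_0|+\|J_0+H_0\|$. There are $\eta_*,C>0$, depending only on $(M,c,d)$, such that if $\eta\le\eta_*$, the iterates converge and, for all $k\ge1$,*
$$
|s_k|\le(C\eta)^k|s_0|,\qquad \|x_k-x_0\|\le C|s_0|,\qquad |\Psi_k-\Psi_0-P_nD(x_0)|\le C\eta^2 .
$$
*If $x_0$ is independent of the sample and $P_{x_0}$ is within total variation distance $r_n$ of $P_0$, then $\eta=O_P(r_n+n^{-1/2})$.*

#### 3.5.3 Functions of a mean

Let $O\in\mathbb R^N$ have mean $x$, and let the target be a smooth function $\Psi(x)$. The influence function is $d\Psi(x)(O-x)$. Exponential tilting of a Gaussian estimate $N(x,I)$ gives $\Phi(x,\epsilon)=x+d\Psi(x)^\top\epsilon$. Up to a constant, the loss is $|x-y|^2/2$, where $y$ is the sample mean. Thus $H=\Sigma=d\Psi\,d\Psi^\top$, and (1) becomes
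$$
x_{k+1}=x_k-\Pi(x_k)(x_k-y), \tag{4}
$$
where $\Pi(x)$ projects orthogonally onto the span of the gradients of the components of $\Psi$. The iterates are bounded, so (A1) and (A2) always hold. For $d=1$ and $\Psi$ without critical points, Theorem 1 gives convergence for all $y$ and $x_0$.

## 4 A class of parameters with non-convergent iterates

The hypotheses of Theorem 1 are already needed for the iteration (4).

**Theorem 3.** *(i) There are an infinitely differentiable $\Psi:\mathbb R^6\to\mathbb R^2$, linear and of rank two near the origin, a neighborhood $\mathcal Y$ of the origin, and a nonempty open set $\mathcal X$ with the following property. For all $y\in\mathcal Y$ and $x_0\in\mathcal X$, the iteration (4) satisfies (A1)–(A3), and the limit points of $\Psi_k$ form a circle of positive radius.*

*(ii) There are an infinitely differentiable $\Psi:\mathbb R^5\to\mathbb R$ and sets $\mathcal Y,\mathcal X$ of the same kind such that, for every $y\in\mathcal Y$ and almost every $x_0\in\mathcal X$, the limit points of $\Psi_k$ fill $[-1,1]$. Thus (A3) cannot be dropped from Theorem 1.*

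If the true mean is zero, then $y\in\mathcal Y$ with probability tending to one. Appending coordinates to $x$ and $\Psi$ extends part (i) to every $d\ge2$. A stopping rule hides the failure without removing it. The algorithm reaches every tolerance $|s_k|\le\tau$, but the proof shows that the reported estimate has by then rotated through an angle of order $\log(1/\tau)$.

For vector-valued parameters, the one-step TMLE of van der Laan and Gruber (2016) minimizes the loss along the solution of
$$
\dot x=V(x)s(x)/|s(x)|,\qquad x(0)=x_0. \tag{5}
$$
This procedure can fail as well. The next example concerns a single value of $y$. It is related to the horizontal gradient flows of Dinh et al. (2009), which can accumulate on closed curves.

**Proposition 2.** *Let $m$ be smooth and positive, with $m(z)=1/z$ for $z\ge1/2$. On $\mathbb C\times\mathbb R=\mathbb R^3$, define*
$$
\Psi(v,z)=v\,m(z)\,e^{-i(z-1)^2/2}\in\mathbb C=\mathbb R^2 .
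$$
*Then $\Sigma$ is positive definite everywhere. If $y=0$, $v_0\ne0$ and $1<z_0\le1.1$, the estimates from (4) do not converge. Moreover, the path (5) contains neither a minimizer of the loss along it nor a solution of $s=0$.*

Finally, Theorem 1 cannot be proved by bounding the length of the trajectory.

**Proposition 3.** *There is an instance of (4) with $d=1$ that satisfies (A1)–(A3), has $\Psi$ analytic near the closure of the iterates, and has $\sum_k|\Psi_{k+1}-\Psi_k|=\infty$.*

## 5 Discussion

Under smoothness and non-degeneracy, convergence of TMLE is a theorem for one target and an additional assumption for several. Some questions remain. Our counterexamples use constructed parameters and inaccurate initial estimates, and Proposition 1 shows that some inaccuracy is necessary. We do not know whether cycling occurs for a vector of causal parameters in common use. Some implementations fit several coefficients for a single target. The proof of Theorem 2 covers these, since it does not use $\Psi$, but that of Theorem 1 does not. It would also be useful to find a modified update that converges in every dimension and retains statistical efficiency.

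# Supplementary Materials

Appendix A proves the convergence results of Section 3. Appendix B gives the constructions of Section 4. Unspecified positive constants may change from line to line but never depend on $k$.

## A Proofs of convergence

By (A1), on a smaller fixed neighborhood of the iterates, the maps $V,s,H,\Sigma,J$ are bounded and have bounded derivatives.

### A.1 Proof of Lemma 1

Since $s_k$ is bounded, Taylor's theorem gives a fixed $a>0$ with
$$
L(x_{k+1})\le\ell_{x_k}(as_k)\le L(x_k)-a|s_k|^2/2 .
$$
Summing over $k$ proves the first claim.

By (A1) and (A3), $\nabla^2\ell_{x_k}\succeq(c/2)I$ on a fixed ball around zero. On that ball,
$$
\ell_{x_k}(\epsilon)-\ell_{x_k}(0)\ge-|s_k||\epsilon|+c|\epsilon|^2/4,
$$
which is positive for $|\epsilon|>4|s_k|/c$. If $|s_k|$ is small, convexity therefore implies that a minimizer exists and satisfies $|\epsilon_k|\le4|s_k|/c$. Its first-order condition is $0=-s_k+H_k\epsilon_k+O(|\epsilon_k|^2)$. This is the first expansion in (3). The others are Taylor expansions of $\Phi$, $s$ and $\Psi$. ∎

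### A.2 Proof of Lemma 2

We use a discrete form of the change of variables of Doss (1977) and Sussmann (1978).

Choose $r>0$ so that, within distance $3r$ of the iterates, $\Sigma\ge c/2$ and $V/\Sigma$ is bounded with bounded derivative. Let $\chi$ be a Lipschitz function of the distance to the iterates, equal to one up to distance $r$ and to zero beyond $2r$. The field $\widetilde V=\chi V/\Sigma$, extended by zero, is bounded and Lipschitz on $E$. Its flow $\varphi_t$ exists for all $t$ and satisfies
$$
\operatorname{Lip}(\varphi_t)\le e^{C|t|},\qquad \varphi_h(x)=x+h\widetilde V(x)+O(h^2).
$$

Put $h_k=\Psi_{k+1}-\Psi_k$. For large $k$, (3) gives $h_k=\Sigma_k\epsilon_k+O(s_k^2)$, and hence
$$
\|x_{k+1}-\varphi_{h_k}(x_k)\|\le Cs_k^2 .
$$
Define $w_k=\varphi_{-\Psi_k}(x_k)$, so that $w_k=\varphi_{-\Psi_{k+1}}(\varphi_{h_k}(x_k))$. Since $\Psi_k$ is bounded, $\|w_{k+1}-w_k\|\le Cs_k^2$. By Lemma 1 and completeness, $w_k$ converges to some $w$.

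Set $\gamma(t)=\varphi_t(w)$. Then
$$
\|x_k-\gamma(\Psi_k)\|\le C\|w_k-w\|\le C\sum_{j\ge k}s_j^2 .\qquad∎
$$

### A.3 Proof of Theorem 1

The sequence $\Psi_k$ is bounded and its increments tend to zero, so its limit points form a compact interval $I$. Suppose that $I$ has positive length.

By Lemma 2, $\gamma(t)$ is a limit point of the iterates for each $t\in I$. Since $s_k\to0$, we have $s(\gamma(t))=0$ on $I$. Differentiating with (2) gives $J(\gamma(t))=0$ in the interior of $I$, and by continuity on all of $I$. Lemma 2 also shows that the distance from $x_k$ to $\gamma(I)$ tends to zero. Therefore $J_k\to0$.

By (3),
$$
s_{k+1}=s_k\{1+J_k/H_k+O(|s_k|)\},\qquad
\Psi_{k+1}-\Psi_k=s_k\{\Sigma_k/H_k+O(|s_k|)\}.
$$
The first factor in braces tends to one, and the second is eventually positive. Hence $s_k$ is eventually zero or of constant sign, and $\Psi_k$ is eventually monotone. It therefore converges, a contradiction.

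Thus $I=\{t_\infty\}$. Lemma 2 gives $x_k\to\gamma(t_\infty)$, and $s$ vanishes there by continuity. ∎

### A.4 Proof of Theorem 2

Suppose that the smallest singular value of $J_m$ exceeds some $a>0$ for infinitely many $m$. There is a radius $r>0$ such that, for each such $m$, the map $G=VJ^{-1}$ is bounded and Lipschitz on the ball $B(x_m,r)$. The radius and the bounds do not depend on $m$.

Take such an $m$ large, and put $z_k=x_k-G_ks_k$. If $k\ge m$ and $x_k,x_{k+1}\in B(x_m,r)$, then (3) gives
$$
z_{k+1}-z_k=V_k\epsilon_k-G_k(s_{k+1}-s_k)-(G_{k+1}-G_k)s_{k+1}+O(|s_k|^2)=O(|s_k|^2).
$$
As long as the iterates remain in the ball, it follows that
$$
\|x_k-x_m\|\le C\sup_{j\ge m}|s_j|+C\sum_{j\ge m}|s_j|^2 .
$$
For $m$ large, this bound and every subsequent step are smaller than $r/2$. By induction, the iterates never leave the ball. Then $z_k$ is Cauchy and $G_ks_k\to0$, so $x_k$ converges to a zero of $s$. ∎

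### A.5 Proof of Proposition 1

On a fixed ball around $x_0$, we have $H=\Sigma\succeq(c/2)I$. The argument of Appendix A.1 shows that the update exists and satisfies (3) at every point of this ball where $|s|$ is small.

Suppose inductively that $|s_j|\le2^{-j}|s_0|$ for $j\le k$. Then $\|x_k-x_0\|\le C|s_0|$, so $x_k$ lies in the ball and $\|J_k+H_k\|\le C\eta$. By (3),
$$
|s_{k+1}|\le|(J_k+H_k)H_k^{-1}s_k|+C|s_k|^2\le C\eta|s_k| .
$$
For small $\eta_*$, this closes the induction and proves convergence and the first two bounds. Since $H=\Sigma$,
$$
\Psi_k-\Psi_0=\sum_{j<k}\{s_j+O(|s_j|^2)\}=s_0+O(\eta^2).
$$

For the last claim, let $\dot D(x)$ be the matrix of functions with entries $dD_i(x)[D_j(x)]$, so that $J=P_n\dot D$. Differentiating $P_xD_i(x)=0$ in the direction $D_j(x)$ gives $H=-P_x\dot D$. Hence
$$
s_0=(P_n-P_{x_0})D(x_0),\qquad J_0+H_0=(P_n-P_{x_0})\dot D(x_0).
$$
Both integrands are bounded. Write $P_n-P_{x_0}=(P_n-P_0)+(P_0-P_{x_0})$ and apply Chebyshev's inequality conditionally on $x_0$. ∎

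## B Proofs for the counterexamples

### B.1 Proof of Theorem 3

We construct an angle-valued function $\Theta$ on an open subset of $\mathbb R^5$. For every small $y$, one of its gradient curves will be a circle at constant distance from $y$. We then show that this circle attracts an open set of iterates, which wind around it infinitely often.

**Step 1: a family of circles.** Let $\theta_j=2\pi j/3$ for $j=0,1,2$. In $\mathbb C^3=\mathbb R^6$, define the unit vectors
$$
e(\theta)=\sqrt{\tfrac23}\,\big(\cos(\theta-\theta_j)\big)_j,\quad
f(\theta)=i\sqrt{\tfrac23}\,\big(\cos(\theta-2\theta_j)\big)_j,\quad
o=\tfrac1{\sqrt3}(1,1,1),\quad p=io .
$$
The curves $e$ and $f$ are unit-speed circles in orthogonal planes, and both planes are orthogonal to $o$ and $p$. For $a\in\mathbb C$, let
$$
G(\theta,a)=\Big(e_j(\theta)\exp\{i\sqrt2\operatorname{Re}(a\,\mathrm e^{-i\theta_j})\}\Big)_j .
$$
For each $a$, this is a great circle of the unit sphere. Coordinate by coordinate, $\partial_\theta G$ is orthogonal to every derivative of $G$ in $a$.

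Let $S(q)=(q-\langle q,p\rangle p)/(1-\langle q,p\rangle)$ be stereographic projection onto $p^\perp=\mathbb R^5$, and put $F=S\circ G$. The map $S$ is conformal and maps circles avoiding $p$ to circles. Hence, for small $a$, the curve $\Gamma_a=F(\cdot,a)$ is a round circle, and $\partial_\theta F$ is orthogonal to every derivative of $F$ in $a$. Families of this kind are classically called cyclic systems (Hertrich-Jeromin, 2003).

We have $F(\theta,0)=e(\theta)$. By the product formula for cosines, the derivative of $G$ at $a=0$ in the direction $\mathrm e^{i\alpha}$ is $\cos(\theta-\alpha)p+f(\theta+\alpha)/\sqrt2$. The corresponding derivative of $F$ is
$$
F_\alpha(\theta)=\cos(\theta-\alpha)\,e(\theta)+f(\theta+\alpha)/\sqrt2 . \tag{6}
$$
In particular, for small $|a|$, the map $F$ embeds a three-dimensional manifold $\mathcal M$.

**Step 2: the function $\Theta$.** Let $\kappa=1/10$. Near $\Gamma_0$, let $\vartheta(x)\in\mathbb R/2\pi\mathbb Z$ be the $\theta$-coordinate of the point of $\mathcal M$ nearest to $x$. Define
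$$
\Theta(x)=\vartheta(x)-\tfrac{3\kappa}2\operatorname{dist}(x,\mathcal M)^2,\qquad u=\nabla\Theta/|\nabla\Theta| .
$$
By the orthogonality in Step 1, $\nabla\Theta=\partial_\theta F/|\partial_\theta F|^2$ on $\mathcal M$. Thus every $\Gamma_a$ is an integral curve of $u$.

The normal space of $\Gamma_0$ has the orthonormal frame
$$
E_1=e(\theta),\quad E_2=f(2\theta),\quad E_3=f(2\theta+\pi/2),\quad E_4=o,
$$
with $E_2'=2E_3$ and $E_3'=-2E_2$. Since $|\nabla\Theta|=1$ on $\Gamma_0$, we have $du=(I-uu^\top)\nabla^2\Theta$ there. The restriction of $du$ to the normal space is therefore a symmetric matrix $A$ in this frame.

Differentiating $u(F)=\partial_\theta F/|\partial_\theta F|$ in $a$ shows that $AF_\alpha$ is the normal part of $\partial_\theta F_\alpha$. With $\beta=\alpha-\theta$, this reads
$$
A\Big(\cos\beta,\tfrac{\cos\beta}{\sqrt2},\tfrac{\sin\beta}{\sqrt2},0\Big)^\top
=\Big(\sin\beta,-\tfrac{\sin\beta}{\sqrt2},\tfrac{\cos\beta}{\sqrt2},0\Big)^\top .
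$$
For $v$ normal to $\mathcal M$, the definition of $\Theta$ gives $v^\top Av=-3\kappa|v|^2$. These vectors are spanned by $(1,-\sqrt2,0,0)$ and $(0,0,0,1)$. Together with symmetry, the two conditions determine
$$
A=\begin{pmatrix}-\kappa&\sqrt2\kappa&\sqrt2&0\\ \sqrt2\kappa&-2\kappa&-1&0\\ \sqrt2&-1&0&0\\0&0&0&-3\kappa\end{pmatrix}.
$$

**Step 3: a circle of fixed points for each $y$.** We study the map
$$
x^+=x+h\,u(x),\qquad h=-\langle x-y,u(x)\rangle. \tag{7}
$$
On a round circle, $|x-y|^2$ agrees with an affine function. It is therefore constant on $\Gamma_a$ as soon as
$$
|F(\theta_j,a)-y|^2=|F(\theta_0,a)-y|^2,\qquad j=1,2 .
$$
These equations hold at $(a,y)=(0,0)$. By (6), their derivative in $a$ at that point is
$$
a\mapsto2\big(\operatorname{Re}(a\,\mathrm e^{-i\theta_j})-\operatorname{Re}a\big)_{j=1,2},
$$
which is invertible. The implicit function theorem gives a smooth solution $a(y)$ for small $y$. Since $u$ is tangent to $\Gamma_{a(y)}$, we have $h=0$ on this circle.

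**Step 4: the iteration near that circle.** Use the coordinates
$$
x=F(\theta,a(y))+\sum_{i=1}^4w_iE_i(\theta),
$$
which depend smoothly on $y$. For small $t$, the point $x+tu(x)$ has coordinates $(\theta+tP,\,w+tQ)$, where $P$ and $Q$ are smooth functions of $(\theta,w,t,y)$. At $w=t=0$, we have $Q=0$ for every $y$, and $P=1$ if $y=0$.

Now set $t=h$. By Step 3, both $h$ and the resulting $Q$ are smooth functions of $(\theta,w,y)$ that vanish at $w=0$. Consequently,
$$
\theta^+=\theta+h\{1+o(1)\},\qquad w^+=w+h\{B+o(1)\}w,\qquad h=\{b+o(1)\}^\top w. \tag{8}
$$
Here $B$ and $b^\top$ are the derivatives of $Q$ and $h$ in $w$ at $(w,y)=(0,0)$. The $o(1)$ terms tend to zero as $(w,y)\to0$, uniformly in $\theta$.

To compute $B$ and $b$, take $y=0$. Then
$$
u=e'(\theta)+\sum_i(Aw)_iE_i+O(|w|^2),\qquad h=-(Aw)_1+O(|w|^2).
$$
The quantity $1+w_1$ is the radius in the plane of $\Gamma_0$, and a tangential step of length $h$ increases it by $h^2/2$ to leading order. During the step, the frame $(E_2,E_3)$ rotates by $2(\theta^+-\theta)$. Up to errors $O(|h||w|^2)$, we obtain
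$$
\begin{aligned}
w_1^+&=w_1+h(Aw)_1+h^2/2, & w_2^+&=w_2+h\{(Aw)_2+2w_3\},\\
w_3^+&=w_3+h\{(Aw)_3-2w_2\}, & w_4^+&=w_4+h(Aw)_4 .
\end{aligned}
$$
To the same accuracy, $h^2=-h(Aw)_1$. Hence $B$ and $b$ do not depend on $\theta$, and
$$
B=\begin{pmatrix}-\kappa/2&\kappa/\sqrt2&1/\sqrt2&0\\ \sqrt2\kappa&-2\kappa&1&0\\ \sqrt2&-3&0&0\\0&0&0&-3\kappa\end{pmatrix},\qquad b^\top w=-2(Bw)_1 .
$$

One eigenvalue of $B$ is $-0.3$. The others are the roots of
$$
\lambda^3+\tfrac14\lambda^2+2\lambda+\tfrac3{20}.
$$
This cubic is increasing, negative at $-0.08$ and positive at $-0.075$. It has a single real root $\lambda_0\in(-0.08,-0.075)$. The other two roots have real part $(-0.25-\lambda_0)/2<-0.085$.

Let $Bv=\lambda_0v$ with $v\neq0$, so that $v_4=0$. If $v_1=0$, the first two rows give $v_3=-\kappa v_2$ and $-3\kappa v_2=\lambda_0v_2$, which forces $v=0$. We may therefore take $v_1=1$. Then $b^\top v=-2\lambda_0>0$.

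**Step 5: an invariant cone.** Write $w=\xi v+z$, with $z$ in the invariant subspace of the remaining eigenvalues. These are distinct, so that subspace has an inner product in which $\langle z,Bz\rangle\le-0.085\|z\|^2$. Choose $\omega>0$ so that $b^\top(v+z)\ge b^\top v/2$ whenever $\|z\|\le\omega$. Define
$$
\mathcal C=\{0<\xi<\xi_*,\ \|z\|<\omega\xi\}.
$$
If $\xi_*$ and $|y|$ are small enough, (8) gives $c_1\xi\le h\le C_1\xi<1$ on $\mathcal C$, together with
$$
(1-0.08h)\,\xi\le\xi^+\le(1-0.075h)\,\xi, \tag{9}
$$
$$
\|z^+\|\le(1-0.084h)\|z\|+0.001\,\omega h\xi<\omega\xi^+ .
$$
Thus $\mathcal C$ is invariant.

The upper bound in (9) and $h_k\ge c_1\xi_k$ imply $\xi_k\to0$. The lower bound then forces $\sum_kh_k=\infty$. By (8), the angle of $x_k$ increases to infinity, with increments tending to zero. Hence the limit points of $x_k$ are exactly $\Gamma_{a(y)}$. Summing logarithms in (9) also shows that the accumulated angle is of order $\log(1/h_k)$.

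The set of pairs $(x_0,y)$ with $y$ small and $w\in\mathcal C$ is open, and it contains pairs with $y=0$. It therefore contains a product of open sets of the required form.

**Step 6: the parameters.** For (i), add a coordinate $r\in\mathbb R$. For $x$ in a tube around $\Gamma_0$ that contains the iterates, set
$$
\Psi(x,r)=\mathrm e^{r}\big(\cos\Theta(x),\ \sin\Theta(x)\big).
$$
Extend $\Psi$ by smooth cutoffs, making it linear and of rank two near the origin. In the tube, its gradients span $\nabla\Theta$ and the $r$-axis. Thus (4) consists of (7) and $r^+=y_6$. The eigenvalues of $H=\Sigma$ are $\mathrm e^{2r}$ and $\mathrm e^{2r}|\nabla\Theta|^2$. Hence (A3) holds, and $|s_k|$ is comparable to $h_k$ for $k\ge1$. The limit points of $\Psi_k$ form the circle of radius $\mathrm e^{y_6}$.

For (ii), take $\Psi=\cos\Theta$ in the tube. Then (4) agrees with (7) unless an iterate lies in the null set $\{\sin\Theta=0\}$. On $\Gamma_{a(y)}$, the Jacobian of (7) is $I+u\nabla h^\top$, whose determinant is $1+\langle\nabla h,u\rangle=1$. For small $\xi_*$, the map is therefore a local diffeomorphism on the cone, and preimages of null sets are null. Almost every starting point avoids $\{\sin\Theta=0\}$ at every step, and Step 5 applies. ∎

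### B.2 Proof of Proposition 2

The derivative of $\Psi$ in $v$ is invertible, so $\Sigma\succ0$ everywhere. Write $v=\rho\,\mathrm e^{i\theta}$ and $\zeta=z-1$, and let $e_\theta,e_z$ be the cylindrical unit vectors. For $z>1/2$, we have $\Psi=\exp(R+iT)$ with $R=\log(\rho/z)$ and $T=\theta-\zeta^2/2$. Moreover,
$$
\langle\nabla R,x\rangle=0,\qquad \nabla T=e_\theta/\rho-\zeta e_z,\qquad\langle\nabla T,x\rangle=-z\zeta .
$$

The kernel of $d\Psi$ is spanned by $x+\beta e_\theta$, where $\beta=\rho z\zeta$. With $y=0$, the update (4) projects $x$ onto this line. Therefore
$$
z^+=\frac{z}{1+\beta^2/|x|^2},\qquad \theta^+=\theta+\arctan(z\zeta),\qquad \frac{\rho^+}{z^+}=\frac\rho z\sqrt{1+z^2\zeta^2}.
$$
Along the iteration, $|x|$ decreases and $\rho/z$ increases. By induction, $0<\zeta_k\le0.1$ and $c_1\zeta_k^2\le\zeta_k-\zeta_{k+1}\le2\zeta_k^2$. It follows that $\zeta_k\to0$ and $\sum_k\zeta_k=\infty$. Thus $|\Psi_k|$ has a positive limit, while its argument tends to infinity with vanishing increments.

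Equation (5) reduces to $\dot x=|\Psi|\nabla T$ for $z>1$, that is,
$$
\dot\rho=0,\qquad\dot\theta=1/(\rho z),\qquad\dot z=-\rho(z-1)/z .
$$
The solution exists for all $t\in\mathbb R$ and has $z>1$ throughout. The loss $(\rho^2+z^2)/2$ is strictly decreasing, and $|s|=|\Psi|z\zeta$ never vanishes. ∎

### B.3 Proof of Proposition 3

In polar coordinates on $\mathbb R^2$, take $\Psi=\theta\rho^3\mathrm e^{-\rho}$ on $\{|\theta|<1,\ 1/2<\rho<2\}$, extended smoothly. Its gradient does not vanish on this sector. With $y=0$, the update (4) is
$$
\theta^+=\theta-\phi,\qquad\rho^+=\rho\cos\phi,\qquad\phi=\arctan\{(3-\rho)\theta\}.
$$
For $1\le\rho\le3/2$ and $0<|\theta|\le1/10$, the sign of $\theta$ alternates, and
$$
(2-\rho-3\theta^2)|\theta|\le|\theta^+|\le(2-\rho)|\theta|,\qquad c_1\theta^2\le\rho-\rho^+\le3\theta^2. \tag{10}
$$

Fix $\theta_0=1/10$ and vary $\rho_0\in[1,3/2]$. The values for which some $\rho_k<1$ form a relatively open set containing $1$.

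The values for which $\inf_k\rho_k>1$ form a relatively open set containing $3/2$. To see this, suppose that $\rho_k=1+2a$ with $a>0$ and $3\theta_k^2<a^2$. While $\rho\ge1+a$, the angle contracts by a factor of at most $1-a$. The total further decrease of $\rho$ is then at most $3\theta_k^2/a<a$, so the infimum exceeds one. This condition is open, holds eventually whenever $\inf_k\rho_k>1$, and holds at $k=0$ when $\rho_0=3/2$.

The two sets are disjoint, so by connectedness some $\rho_0$ belongs to neither. For this value, $\rho_k\downarrow1$, and (A1)–(A3) hold. By (10), $\sum_k\theta_k^2<\infty$ and $|\theta_k|\downarrow0$. The lower bound on $|\theta^+|$ then forces $\sum_k(\rho_k-1)=\infty$. On the other hand,
$$
\rho_k-1\le3\sum_{j\ge k}\theta_j^2\le3|\theta_k|\sum_{j}|\theta_j| .
$$
Hence $\sum_k|\theta_k|=\infty$. Since $\Psi_k$ alternates in sign and $|\Psi_k|$ is comparable to $|\theta_k|$, the claim follows. ∎
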